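# A Sharp Threshold for the Oracle Property Without Separation in Individualized Fusion of High-Dimensional Normal Studies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Individualized fusion learning estimates the parameter of a target study with help from an unknown clique of similar studies. Its oracle property was established under a separation condition that makes the clique identifiable. This article determines how far the mean squared error form of that property survives without the condition. We consider $K$ independent $p$-dimensional normal studies with a common known covariance. The clique has $m$ members, where $2\le m=o(p)$, at standardized squared distance $o(p/m)$ from the target. All other parameters are arbitrary. We prove that the minimax mean squared error is asymptotic to $p\max\{1/m,\rho\}$, where
$$-\log(1-\rho)-\frac{\log\{1+(m-1)\rho\}}{m-1}=\frac2p\log\frac Km .$$
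For $m\to\infty$, the oracle risk $p/m$ is therefore attainable if and only if $m\log(K/m)\le\{(1-\log2)/2+o(1)\}p$. For $m=2$, the condition is $K\le(4/3)^{p/2+o(p)}$. In contrast, uniform-kernel screening with a nonrandom bandwidth misses even the oracle rate when $K\ge2m$ and $p^{1/2}\ll m\ll p$. Our upper bounds use estimators that are not computationally efficient.

**KEYWORDS:** Clique; Fusion learning; Minimax risk; Oracle property; Phase transition; Screen weights.

## 1. Introduction

Individualized fusion learning improves the inference for one study by combining it with other studies that resemble it. The *i*Fusion method of Shen, Liu, and Xie (2020) compares each study's estimate with that of the target, converts the distance into a screen weight, and combines the weighted confidence distributions. Their Theorem 1 shows that the resulting estimator has the asymptotic mean squared error (MSE) of an oracle who knows the target's *clique*. The theorem keeps the number of studies $K$ and the dimension $p$ fixed. It also assumes a *separation condition*: every study outside the clique is a diverging number of standard errors away from the target.

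Under that condition the clique can be recovered. Recovery, however, is more than the analyst needs, since a study that is hard to tell from the clique may do little harm when included. When is the oracle MSE attainable with no assumption on the studies outside the clique? When it is not, how much is lost?

We answer both questions, with exact constants, for normal studies with a common known covariance and a clique of size $m=o(p)$. For a growing clique, the answer depends on $y=\lim 2m\log(K/m)/p$. The ratio of the minimax MSE to the oracle MSE tends to
$$\max\{1,x\},\qquad\text{where } x\ge 0\text{ solves } x-\log(1+x)=y .$$
So ignorance of the clique costs nothing to first order until $y=1-\log2$. At that point $\log(K/m)$ is already of the same order as the oracle risk $p/m$. Consequently, no oracle inequality that adds a multiple of $\log(K/m)$ to the oracle risk can locate the threshold.

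The main difficulty is the upper bound, which must hold for every arrangement of the other studies. It rests on a dichotomy for a pilot estimator.

(i) If the pilot depends appreciably on the clique members' data, its sensitivities serve as screen weights. These weights are weak, but they suffice for the oracle MSE.

(ii) Otherwise, the pilot can be combined with those data as though the two were uncorrelated. This gives an inequality that bounds the pilot's own risk, and its solution matches the lower bound.

Several lines of work are related. The closest is the high-dimensional multi-task averaging of Marienwald, Fermanian, and Blanchard (2021) and Blanchard, Fermanian, and Marienwald (2024). It needs no separation and allows unequal, unknown covariances. In our units its risk bounds have a remainder of order $p^{1/2}$, up to logarithms, so they reach $p/m$ only for $m$ below $p^{1/2}$. Chakraborty and Maity (2026) study adaptation to unknown source biases at the level of rates. For equal sample sizes, they show that it is possible when $K=O(p^{1/2})$ and impossible when $K\gg p$.

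Our model can also be viewed as mean-shift contamination (Kotekal and Gao 2024; Diakonikolas et al. 2025) with one trusted observation, as in the semi-verified learning of Charikar, Steinhardt, and Valiant (2017). Tian, Li, and Avella Medina (2026) treat multi-task learning with a contaminated minority of tasks. These works concern rates. To our knowledge, neither the exact minimax constant nor the threshold given here has been obtained before.

Section 2 gives the setting and constructs an estimator. Section 3 presents the minimax risk, the lower bound, and the upper bound for growing cliques. Section 4 covers cliques of bounded size, and Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Setting

Suppose that study $k$ reports an exact normal confidence distribution whose covariance is known and common to all studies. After standardization, we observe independent vectors
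$$X_k\sim N(\theta_k,I_p),\qquad k=1,\dots,K,$$
and the target is $\theta_1$. Put $N=K-1$ and $s=m-1$. Let $\Theta(m,h)$ consist of all $\theta=(\theta_1,\dots,\theta_K)$ for which some $S\subseteq\{2,\dots,K\}$ of size $s$ satisfies
$$\|\theta_k-\theta_1\|\le h\quad\text{for all }k\in S .$$
We call $S\cup\{1\}$ the clique. The minimax risk is
$$R^*=\inf_{\hat\theta}\sup_{\theta\in\Theta(m,h)}\mathbb E_\theta\|\hat\theta-\theta_1\|^2 .$$
Randomized estimators are allowed, since averaging out the randomization cannot increase the risk. Limits are taken as $p\to\infty$, along sequences with
$$2\le m\le K,\qquad m/p\to0,\qquad h^2=o(p/m). \tag{1}$$
Under (1), the oracle average over the clique has risk $(1+o(1))p/m$. In these units, the clique of Shen, Liu, and Xie (2020) has radius $o(1)$ and their boundary set has radius $O(1)$. Condition (1) allows both.

### 2.2. From Forecasts to Estimates

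We judge a candidate clique by how well it forecasts its own members. Three tools make this precise.

Let $\mathcal Q$ be the class of finite mixtures of densities $N(\mu,vI_p)$ with $v\ge1$. For $q\in\mathcal Q$ and $\mu\in\mathbb R^p$, write
$$L(\mu,q)=2\,\mathrm{KL}\{N(\mu,I_p)\,\|\,q\}.$$
Let $F$ be the Rosenblatt (1952) map of $q$ to the standard normal. That is, $\Phi(F_i(z))$ is the conditional distribution function under $q$ of $z_i$ given $z_1,\dots,z_{i-1}$. Define
$$d_{q,a}(z)=z-a^{1/2}F(z),\qquad d_q=d_{q,1}.$$
Part (iii) below combines Stein's (1981) identity with the transport proof of the logarithmic Sobolev inequality (Cordero-Erausquin 2002).

**Lemma 1.** Let $q,q_i\in\mathcal Q$.

(i) For probability vectors $\alpha$ and $\alpha'$,
$$L\Big(\mu,\sum_i\alpha_iq_i\Big)\le\sum_i\alpha_i'\{L(\mu,q_i)+2\log(\alpha_i'/\alpha_i)\}.$$

(ii) The function $\mu\mapsto L(\mu,q)^{1/2}$ is 1-Lipschitz.

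(iii) If $Z\sim N(\mu,I_p)$ and $0<a\le1$, then
$$\mathbb E\|d_{q,a}(Z)-\mu\|^2\le p(1-a+a\log a)+aL(\mu,q).$$
In particular, the risk of $d_q$ is at most $L(\mu,q)$.

The second tool is the specialist algorithm of Freund et al. (1997), which we call *pooling*. Observations $Y_k$ arrive in a given order. Finitely many experts $A$ start with positive weights $\pi(A)$ of total at most one. Before $Y_k$ is seen, some experts are *awake* and issue forecasts $f_{A,k}\in\mathcal Q$. The pooled forecast $q_k$ is their weighted average, or $N(0,I_p)$ if no expert is awake. The weight of each awake expert is then multiplied by $f_{A,k}(Y_k)/q_k(Y_k)$.

**Lemma 2.** Suppose that the awake sets are determined by the order, and that each $Y_k\sim N(\theta_k,I_p)$ is independent of the information used to forecast it. Then, summing over the studies at which $A$ is awake,
$$\sum_k\mathbb EL(\theta_k,q_k)\le\sum_k\mathbb EL(\theta_k,f_{A,k})+2\log\{1/\pi(A)\}.$$

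The third tool averages forecasts over time, as in progressive mixtures (Yang and Barron 1999). A *word* is a sequence of distinct studies. Put a set $I$ of studies in uniformly random order. Let $\nu$ be the law of the word formed by the first $j$ entries, where $j$ is uniform on $\{0,\dots,|I|-1\}$. For $S\subseteq I$ of size $s$, let $l_1,\dots,l_s$ be its members in order of arrival, and let $\omega_t$ be the word of all studies preceding $l_t$.

**Lemma 3.** With expectations taken over the order, the following hold.

(i) If $\alpha$ is a probability vector with $\alpha_t\le c/s$ for all $t$, and $q_\omega\in\mathcal Q$, then
$$L\Big(\mu,\sum_\omega\nu(\omega)q_\omega\Big)\le\sum_t\alpha_t\,\mathbb EL(\mu,q_{\omega_t})+2+2\log c .$$

(ii) If $0\le b(\omega)\le1$, then $s^{-1}\sum_t\mathbb Eb(\omega_t)\le2\{\sum_\omega\nu(\omega)b(\omega)\}^{1/2}$.

### 2.3. Fusion With Sensitivity-Based Screen Weights

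Fix $\eta\in(0,1/4)$, and let $\psi(x)=x-\log(1+x)$ for $x\ge0$. The following estimator $\hat\theta^{(\eta)}$ uses neither $m$ nor $h$.

*Step (i): split the data.* Let $W,W',W''$ be independent standard normal arrays of the same shape as $X$, and put
$$U=X+\eta^{1/2}W',\qquad V=X-\eta^{-1/2}W',\qquad U'=U+\eta^{1/2}W''.$$
This is the usual Gaussian split (see Rasines and Young 2023). The arrays $U$ and $V$ are independent, with variances $1+\eta$ and $\kappa^2=1+1/\eta$. Also put
$$Y^\circ=(1+3\eta)^{-1/2}U',\qquad Y=Y^\circ+\zeta W,\qquad \zeta^2=\eta/(1+3\eta),$$
so that $Y$ has unit variance.

*Step (ii): form a pilot.* For each order of $\{2,\dots,K\}$, apply pooling to $Y$, with one expert for each nonempty subset $A$. If $|A|=n$, set
$$\pi(A)=2^{-n}\binom Nn^{-1},\qquad H_n=n\log\frac{2eN}n,\qquad x_n=\max\{1,\psi^{-1}(2H_n/p)\}.$$
Note that $\log\{1/\pi(A)\}\le H_n$. Let $l_1,\dots,l_n$ be the members of $A$ in order of arrival, and let $\bar Y_t$ be the mean of the first $t$ of them. With $t_0=\lceil\eta n\rceil$, the expert is awake at $l_t$ for $t>t_0$. Its forecasts are normal with covariance $I_p$. The forecast mean at $l_{t_0+1}$ is $\bar Y_{t_0}$. At $l_{t+1}$, for $t>t_0$, it is
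$$\lambda_t\,d_{q_{l_t}}(Y_{l_t})+(1-\lambda_t)\bar Y_{t-1},\qquad\lambda_t=(1+tx_n/n)^{-1}. \tag{2}$$

After a word $\omega$, the weight and next forecast of $A$ depend on $A$ only through $|A|$ and $A\cap\omega$. The number of sets with these two features that contain a given $k\notin\omega$ is the same for every such $k$. Hence the pooled forecast depends only on the sequence of observations in $\omega$, and not on which study comes next. Denote it by $q_\omega$. The pilot is
$$\delta_0=(1+3\eta)^{1/2}d_{\bar q}(Y_1),\qquad\bar q=\sum_\omega\nu(\omega)q_\omega .$$

*Step (iii): measure sensitivities.* For $l\notin\omega$, including $l=1$, define
$$v_k(\omega,l)=\mathbb E\{\langle d_{q_\omega}(Y_l),W_k\rangle\mid Y^\circ\}\quad\text{for }k\in\omega,$$
and $v_k(\omega,l)=0$ otherwise. With $0/0=0$, let
$$g_k(\omega,l)=\frac{v_k(\omega,l)^2}{\sum_jv_j(\omega,l)^2},\qquad g_k=\sum_\omega\nu(\omega)g_k(\omega,1).$$

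*Step (iv): fuse.* For $k=2,\dots,K$, define screen weights
$$w_k=\tfrac12\mathbb E(g_k\mid U)+N^{-1}\Big\{1-\tfrac12\sum_j\mathbb E(g_j\mid U)\Big\}.$$
They are positive and sum to one. Apply pooling to $V_2/\kappa,\dots,V_K/\kappa$, with initial weights $2^{-|A|}|A|!\prod_{k\in A}w_k$ for nonempty $A$. These total at most one. Expert $A$ is awake at all its members and forecasts $N(\mu_A/\kappa,I_p)$, where $\mu_A$ is the mean of $U_k$ over $A\cup\{1\}$. If $\tilde q_k$ are the pooled forecasts, return
$$\hat\theta^{(\eta)}=\kappa\,d_{\tilde q}(V_1/\kappa),\qquad\tilde q=\tfrac12N(\delta_0/\kappa,I_p)+\tfrac12\sum_kw_k\tilde q_k .$$

The conditional expectations in Steps (iii) and (iv) integrate only over artificial noise, so they do not involve $\theta$.

## 3. Theoretical Properties

Define
$$\psi_m(r)=-\log(1-r)-\frac{\log\{1+(m-1)r\}}{m-1},\qquad0\le r<1 .$$
This function is convex and increases from $0$ to $\infty$. Let $\rho$ be the solution of
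$$\psi_m(\rho)=\frac2p\log\frac Km .$$

**Theorem 1 (Exact minimax risk).** Under (1),
$$R^*=(1+o(1))\,p\max\{1/m,\rho\}.$$

The theorem places no restriction on the growth of $K$. The two terms in the maximum are equal when $m\log(K/m)/p$ equals $\gamma_m=\frac m2\psi_m(1/m)$.

**Corollary 1 (Oracle property).** Assume (1).

(i) $R^*=(1+o(1))p/m$ if and only if $m\log(K/m)\le(\gamma_m+o(1))p$.

(ii) If $m\to\infty$ and $2m\log(K/m)/p\to y<\infty$, then $mR^*/p\to\max\{1,\psi^{-1}(y)\}$.

(iii) If $m=2$, then $R^*/p=\max\{1/2,(1-K^{-2/p})^{1/2}\}+o(1)$.

Table 1. The threshold constant $\gamma_m$.

| $m$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\gamma_m$ | $\log(4/3)\approx0.288$ | 0.225 | 0.190 | 0.170 | $(1-\log2)/2\approx0.153$ |

For example, with $K=p^2$ studies, the oracle MSE is attainable for cliques of size up to about $0.153\,p/\log p$.

Theorem 1 follows from Theorems 2–4. We begin with the lower bound.

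**Theorem 2 (Lower bound).** Under (1), and already for $h=0$, we have $R^*\ge(1-o(1))\,p\max\{1/m,\rho\}$.

The construction chooses the clique at random. It draws the clique's common parameter and all remaining parameters independently from one normal law. We show that the other $K-1$ studies then give essentially no help in estimating $\theta_1$. The argument uses the conditional second moment method developed for planted models (Banks et al. 2018; Niles-Weed and Zadik 2020).

The next lemma supplies the first half of the dichotomy. Throughout, $C_\eta$ denotes a constant that depends only on $\eta$.

**Lemma 4 (Weak screening suffices).** Apply Step (iv) with any pilot $\delta_0$ computed from $U$ and independent noise. Let the $g_k=g_k(U')$ be any nonnegative functions that sum to at most one and are equivariant under permutations of studies $2,\dots,K$. For $\theta\in\Theta(m,h)$ with clique $S\cup\{1\}$, put
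$$\beta(\theta)=\frac1s\sum_{k\in S}\mathbb E_\theta\min(1,sg_k).$$
Then the risk of the resulting estimator is at most each of

(i) $\mathbb E\|\delta_0-\theta_1\|^2+C_\eta$;

(ii) $(1+\eta)^2p/m+C_\eta\{1+h^2+\log(1/\beta(\theta))\}$.

Thus the weights only have to find a small positive fraction of the clique with a small positive probability.

**Theorem 3 (Growing cliques).** Assume (1), $m\to\infty$, and $2m\log(K/m)/p\to y$.

(i) If $y<\infty$, then, for a universal constant $C$,
$$\limsup\frac mp\sup_{\Theta(m,h)}\mathbb E\|\hat\theta^{(\eta)}-\theta_1\|^2\le(1+C\eta)\max\{1,\psi^{-1}(y)\}.$$

(ii) If $y=\infty$, then $R^*\le(1+o(1))p\rho$.

In the present model, *i*Fusion with the uniform kernel averages those $X_k$ that satisfy $\|X_k-X_1\|\le b$. This rule does not reach the threshold.

**Proposition 1.** Suppose that $K\ge2m$, $m/p^{1/2}\to\infty$, and $m/p\to0$. For every sequence of finite nonrandom bandwidths $b$, the maximum risk of this rule over $\Theta(m,0)$, divided by $p/m$, tends to infinity.

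## 4. Extension to Cliques of Bounded Size

The experts of Step (ii) sleep through their first members. This is affordable only when $m\to\infty$. For fixed $m$, we instead start from a nearly minimax estimator and stabilize it by deleting studies at random. The stabilizing effect of such bagging is studied by Soloff, Barber, and Willett (2024).

The same dichotomy then applies. If deleting the clique changes the estimator, Lemma 4 gives the oracle risk. If it does not, the clique can be held out and forecast, which bounds the minimax risk in terms of itself.

**Theorem 4 (Bounded cliques).** Let $m\ge2$ be fixed, $h^2=o(p)$, and $(\log K)/p\to c<\infty$. Then
$$\limsup R^*/p\le\max\{1/m,\psi_m^{-1}(2c)\}.$$

## 5. Concluding Remarks and Further Discussions

Under (1), the separation condition can be removed from the MSE oracle property exactly up to the threshold in Corollary 1. Beyond the threshold, a hidden clique among studies with independent normal parameters is asymptotically least favorable. No other arrangement of the outside studies is worse to first order.

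The results concern MSE, and they do not assert asymptotic normality or confidence coverage. The proofs use normality and a common known covariance, and they do not cover $m$ of order $p$ or larger. The estimator of Section 2.3 sums over all subsets and orders, and Theorem 4 is an existence result. Whether a polynomial-time method reaches the threshold is left open.

## Appendix A

We use three standard facts.

*Change of mean.* If the data are $N(\mu,\sigma^2I)$ and $0\le b\le1$ is a statistic, the Cauchy–Schwarz inequality gives
$$\mathbb E_{\mu'}b\le\exp\{\|\mu-\mu'\|^2/(2\sigma^2)\}\,(\mathbb E_\mu b)^{1/2}. \tag{A.1}$$

*Reverse hypercontractivity* (Borell 1982). Let $G,G'$ be jointly normal standard vectors with cross-covariance $(1-\gamma)^{1/2}I$, where $0<\gamma<1$. For bounded $f\ge0$,
$$\mathbb E\log\mathbb E\{f(G')\mid G\}\ge\gamma^{-1}\log\mathbb Ef(G')^\gamma . \tag{A.2}$$

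*Singular values* (Davidson and Szarek 2001). For $n\le p$, the singular values of an $n\times p$ standard normal matrix lie within $n^{1/2}+t$ of $p^{1/2}$ with probability at least $1-2e^{-t^2/2}$. So if $n=o(p)$, there is $\varepsilon\to0$ such that, with probability tending to one, its rows $G_i$ satisfy
$$(1-\varepsilon)p\|a\|^2\le\Big\|\sum_ia_iG_i\Big\|^2\le(1+\varepsilon)p\|a\|^2\quad\text{for all }a\in\mathbb R^n. \tag{A.3}$$

### A.1. Proof of Lemma 1

(i) By Jensen's inequality, $\log\sum_i\alpha_iq_i\ge\sum_i\alpha_i'\log(\alpha_iq_i/\alpha_i')$. Integrate against $N(\mu,I_p)$.

(ii) The function $q(z)e^{\|z\|^2/2}$ is a sum of log-convex functions and is therefore log-convex. Hence $L(\mu,q)-\|\mu\|^2$ is concave in $\mu$, and
$$0\le L(\mu+u,q)\le L(\mu,q)+\langle\nabla L(\mu,q),u\rangle+\|u\|^2 .$$
Taking $u=-\nabla L/2$ gives $\|\nabla L\|^2\le4L$. Therefore $L(\mu+u,q)\le\{L(\mu,q)^{1/2}+\|u\|\}^2$.

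(iii) Let $N(\mu_j,v_jI_p)$ be the components of $q$. Then $F_i(z)$ lies between the smallest and largest of the numbers $(z_i-\mu_{ji})/v_j^{1/2}$. So $F$ is smooth and grows at most linearly, and $\partial_iF_i>0$. Integration by parts shows that the risk equals
$$\mathbb E\Big\{p+a\|F\|^2-2a^{1/2}\sum_i\partial_iF_i\Big\}.$$
The inequality $t\ge1+\log t$ gives $\partial_iF_i\ge a^{1/2}(1+\log\partial_iF_i-\frac12\log a)$. The change of variables formula gives
$$\|F\|^2-2\sum_i\log\partial_iF_i=-2\log q-p\log(2\pi).$$
The expectation of the right side is $L(\mu,q)+p$. Substitution proves the claim. ∎

When all $v_j=1$, each coordinate of $d_q$ lies in the range of that coordinate of the component means. By induction, the coordinates of all forecast means in Step (ii) are bounded by $\max_k\|Y_k\|$. The expected losses used below are therefore finite.

### A.2. Proofs of Lemmas 2 and 3

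For Lemma 2, each update preserves the total weight of the awake experts. The final weight of $A$ is thus at most one, that is,
$$\sum_k\log\{f_{A,k}(Y_k)/q_k(Y_k)\}\le\log\{1/\pi(A)\}.$$
Given the past, the $k$th term has expectation $\{L(\theta_k,q_k)-L(\theta_k,f_{A,k})\}/2$. This proves Lemma 2.

For Lemma 3, let $t$ be uniform on $\{1,\dots,s\}$. The law of $\omega_t$ has density
$$M(\omega)=\frac{|I|}s\cdot\frac{|S\setminus\omega|}{|I|-|\omega|}$$
with respect to $\nu$. Along the initial words of a random order, $M$ is a nonnegative martingale starting at one. Its maximum $M^*$ satisfies $\mathbb P(M^*>z)\le1/z$, and so $\mathbb E\log M^*\le1$.

If $t$ is instead drawn from $\alpha$, the density is at most $cM$. Part (i) now follows from Lemma 1(i). The left side in part (ii) is at most $z\sum_\omega\nu(\omega)b(\omega)+1/z$ for every $z>0$. Minimize over $z$. ∎

### A.3. Proof of Lemma 4

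The density $\tilde q$ is independent of $V_1$. By Lemma 1(iii), the risk is at most $\kappa^2\mathbb EL(\theta_1/\kappa,\tilde q)$. Part (i) follows from Lemma 1(i), with all of $\alpha'$ placed on the pilot.

For part (ii), write $\beta=\beta(\theta)$ and choose $l\in S$ with $\mathbb E\min(1,sg_l)\ge\beta$. For $k\in S$, exchanging $\theta_k$ and $\theta_l$ moves $\theta$ by squared distance at most $8h^2$. Equivariance and (A.1) give
$$\mathbb E\min(1,sg_k)\ge\beta^2e^{-8h^2}.$$
Apply (A.2) to the standardized pair $(U,U')$, with $f=sg_k$ and $\gamma=\eta/(1+2\eta)$. Since $f^\gamma\ge\min(1,f)$, every $k\in S$ satisfies
$$\mathbb E\log\frac{2e}{sw_k}\le E_0:=\log(4e)+\gamma^{-1}\{2\log(1/\beta)+8h^2\}.$$

Because $s!\ge(s/e)^s$, the initial weight of expert $S$ is at least $\prod_{k\in S}\{sw_k/(2e)\}$. Also, $\mathbb E\|\mu_S-\theta_k\|^2\le(1+\eta)p/m+4h^2$ for $k\in S$. Lemma 2, applied conditionally on $U$, yields
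$$\frac1s\sum_{k\in S}\mathbb EL(\theta_k/\kappa,\tilde q_k)\le\kappa^{-2}\{(1+\eta)p/m+4h^2\}+2E_0 .$$
By Lemma 1(ii),
$$L(\theta_1/\kappa,\tilde q_k)\le(1+\eta)L(\theta_k/\kappa,\tilde q_k)+h^2 .$$
Finally, Lemma 1(i) with $\alpha'$ uniform on $S$ gives
$$\mathbb EL(\theta_1/\kappa,\tilde q)\le\frac1s\sum_{k\in S}\mathbb EL(\theta_1/\kappa,\tilde q_k)+2E_0 .$$
Combining the last three displays proves (ii). ∎

### A.4. Proof of Theorem 2

Fix $S$, give the clique a common mean, and set all other means to zero. This submodel has minimax risk $p/m$. We may therefore assume that $\rho>1/m$.

Fix $\eta\in(0,1/2)$, and put $r=(1-\eta)\rho$ and $\tau^2=r/(1-r)\le r/\eta$. We have $sr\ge1/4$, and so $\psi_m(r)\ge r\{1-\log(1+sr)/(sr)\}\ge r/10$. Together with convexity, this gives
$$\frac r{10}\le\psi_m(r)\le(1-\eta)\frac2p\log\frac Km . \tag{A.4}$$

Choose $S$ uniformly. Draw $\theta_1$ and the parameters outside the clique independently from $N(0,\tau^2I_p)$, and set $\theta_k=\theta_1$ for $k\in S$. Then $\vartheta=\theta_1-rX_1$ has law $N(0,rI_p)$. Let $(\theta_1',S')$ be a conditionally independent draw from the posterior, and put $\vartheta'=\theta_1'-rX_1$. The Bayes risk is
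$$\mathbb E\|\vartheta\|^2-\mathbb E\|\mathbb E(\vartheta\mid X)\|^2=pr-\mathbb E\langle\vartheta,\vartheta'\rangle .$$
Moreover, $\mathbb E\langle\vartheta,\vartheta'\rangle^2\le\mathbb E\|\vartheta\|^4\le3p^2r^2$. So the Bayes risk is $(1-o(1))pr$ provided that, for each fixed $u\in(0,1)$, the event
$$\mathcal E=\{\langle\vartheta,\vartheta'\rangle>5u^{1/2}pr\}$$
has probability tending to zero. Letting $\eta\to0$ will then finish the proof.

Write $Z_k=X_k-\theta_k$. Let $\mathcal G$ be the event (A.3) for the $m+1$ vectors $\theta_1/\tau$ and $Z_k$, $k\in S\cup\{1\}$. Then $\mathbb P(\mathcal G)\to1$.

Let $Q$ be the law under which the $X_k$ are independent $N(0,(1+\tau^2)I_p)$, and let $f_\mu$ be the density of $N(\mu,I_p)$ relative to one such factor. Given $(\theta_1,S)$, the data have $Q$-density $\prod_{k\in S\cup\{1\}}f_{\theta_1}(X_k)$. Their marginal $Q$-density is below $1/p$ with probability at most $1/p$. Bayes' formula therefore gives
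$$\mathbb P(\mathcal E\cap\mathcal G)\le\frac1p+p\,\tilde{\mathbb E}\Big\{1_{\mathcal E\cap\mathcal G}\prod_{k\in S'\cup\{1\}}f_{\theta_1'}(X_k)\Big\}, \tag{A.5}$$
where, under $\tilde{\mathbb E}$, the pair $(\theta_1',S')$ is an independent draw from the prior.

Put $J=S\cap S'$ and $j=|J|$. The factors with $k\in S'\setminus S$ integrate to one. The remaining factors, multiplied by the prior of $\theta_1'$, equal a normalizing constant $\ell_J$ times a probability law under which
$$\vartheta'\sim N\Big(\frac r{1+jr}\sum_{k\in J}(\vartheta+Z_k),\ \frac r{1+jr}I_p\Big). \tag{A.6}$$
Here $\ell_\emptyset=1$. For $j\ge1$, Gaussian integration gives
$$\log\ell_J=\frac{pj}2\psi_{j+1}(r)+\frac{\tau^2\|\sum_kX_k\|^2}{2\{1+(j+1)\tau^2\}}-\frac r2\sum_k\|X_k\|^2,$$
with both sums over $J\cup\{1\}$. On $\mathcal G$, the last two terms total at most $\varepsilon p(j+1)\tau^2$. Since $\psi_{j+1}\le\psi_m$, (A.4) implies that $\ell_J\le(K/m)^{(1-\eta/2)j}$ on $\mathcal G$ for all large $p$.

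The prior probability that $|J|=j$ is at most $\binom sj(m/K)^j$. By (A.4), its product with this bound on $\ell_J$ is at most
$$\binom sj(K/m)^{-\eta j/2}\le\binom sje^{-\eta jrp/40}. \tag{A.7}$$
Thus the terms with $jr>u$ contribute at most $2^se^{-\eta up/40}$ to the expectation in (A.5).

Now suppose that $jr\le u$. On $\mathcal G$, we have $\|\vartheta\|^2\le2pr$ and $\|\sum_JZ_k\|^2\le2jp$. Under (A.6), $\langle\vartheta,\vartheta'\rangle$ is then normal with mean at most $4u^{1/2}pr$ and variance at most $2pr^2$. So $\mathcal E$ has conditional probability at most $e^{-up/4}$. By (A.7), these terms contribute at most $2^se^{-up/4}$.

Since $s=o(p)$, the right side of (A.5) tends to zero. ∎

### A.5. Proof of Theorem 3

The mean of $Y$ is a shrunken copy of $\theta$ and still lies in $\Theta(m,h)$. In this proof we denote it by $\theta$, and restore the factor $1+3\eta$ at the end. We keep $\eta$ fixed, and all remainders are uniform in $\theta$.

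Take the order to be uniformly random, and let $t_0,\lambda_t,l_t,\omega_t$ refer to expert $S$. Put $Z_k=Y_k-\theta_k$, and let $\bar Z_t$ be the mean of $Z_{l_1},\dots,Z_{l_t}$. Define
$$\delta_t=d_{q_{\omega_t}}(Y_{l_t}),\qquad D_t=\mathbb EL(\theta_{l_t},q_{\omega_t}),\qquad T=\sum_tD_t .$$
Unless indicated otherwise, sums over $t$ run over $t_0<t\le s$. Lemma 1(iii) gives $\mathbb E\|\delta_t-\theta_{l_t}\|^2\le D_t$. For probability weights $\alpha_t\le5/s$, Lemmas 1(ii) and 3(i) give
$$\mathbb EL(\theta_1,\bar q)\le\Big\{\Big(\sum_t\alpha_tD_t\Big)^{1/2}+h\Big\}^2+6 . \tag{A.8}$$

*The forecasting inequality.* Let $e_t=\lambda_t(\delta_t-\theta_{l_t})+(1-\lambda_t)\bar Z_{t-1}$. By convexity,
$$\mathbb E\|e_t\|^2\le\lambda_tD_t+p/t_0 . \tag{A.9}$$
The error of the forecast mean (2), as an estimate of $\theta_{l_{t+1}}$, is within $2h$ of $e_t$. The first forecast has expected loss at most $p/t_0+4h^2=o(p)$. Use Lemma 2, and bound the terms involving $h$ by the Cauchy–Schwarz inequality, (A.9), and $sh^2=o(p)$. This gives
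$$T\le2H_s+\sum_t\mathbb E\|e_t\|^2+o(p+T). \tag{A.10}$$

*Proof of (i).* Put $x=\max\{1,\psi^{-1}(y)\}$ and $\lambda(u)=(1+ux)^{-1}$. Then $2H_s/p\to y\le\psi(x)$ and $x_s\to x$. Direct integration gives
$$\int_0^1\frac{\{1-\lambda(u)\}^2}u\,du=\log(1+x)-\frac x{1+x},\qquad\int_0^1\{1-\lambda(u)^2\}\,du=\frac x{1+x}.$$
Expanding $\|e_t\|^2$ in (A.10), with $\mathbb E\|\bar Z_{t-1}\|^2=p/(t-1)$, we obtain
$$\sum_t(1-\lambda_t^2)D_t\le\frac{px^2}{1+x}+\Gamma+o(p+T), \tag{A.11}$$
where
$$\Gamma=2\sum_t\lambda_t(1-\lambda_t)\mathbb E\langle\delta_t,\bar Z_{t-1}\rangle .$$

We next bound $\Gamma$ through the sensitivities. Since $\mathbb E(W_k\mid Y)=\zeta Z_k$,
$$\mathbb E\langle\delta_t,\bar Z_{t-1}\rangle=\frac1{\zeta(t-1)}\,\mathbb E\sum_{k\in S}v_k(\omega_t,l_t).$$
Given $Y^\circ$, the entries of $W$ are orthonormal. The Cauchy–Schwarz inequality over the $p$ coordinates, followed by Bessel's inequality, gives
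$$\mathbb E\sum_kv_k(\omega_t,l_t)^2\le p\,\mathbb E\|\delta_t-\theta_{l_t}\|^2\le pD_t .$$
Define
$$b(\omega,l)=\frac1s\sum_{k\in S}\min\{1,sg_k(\omega,l)\},\qquad\beta'=\frac1s\sum_{t=1}^s\mathbb Eb(\omega_t,l_t).$$
Within $S$, the terms $g_k(\omega,l)\le1/s$ total at most $b(\omega,l)$. There are at most $sb(\omega,l)$ other terms, and they total at most one. Applying the Cauchy–Schwarz inequality to each group gives
$$\sum_{k\in S}g_k(\omega,l)^{1/2}\le2\{sb(\omega,l)\}^{1/2}.$$
Now $|v_k|=g_k^{1/2}(\sum_jv_j^2)^{1/2}$ at each $(\omega,l)$, and $t-1\ge\eta s$. A further application of the Cauchy–Schwarz inequality yields
$$|\Gamma|\le C_\eta(pT\beta')^{1/2}\le C_\eta\beta'^{1/2}(p+T).$$
Choose $\beta_0>0$, depending only on $\eta$, such that $\beta'<\beta_0$ implies $|\Gamma|\le\eta^2(p+T)$.

*Case 1: $\beta'\ge\beta_0$.* For every $l\notin\omega$, the statistic $b(\omega,l)$ is the same function of $Y_l^\circ$ and $(Y_k^\circ)_{k\in\omega}$. The variance of $Y^\circ$ exceeds $1/2$. So (A.1) gives
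$$\mathbb Eb(\omega,l)\le e^{h^2}\{\mathbb Eb(\omega,1)\}^{1/2}\quad\text{for }l\in S\setminus\omega .$$
By concavity of the minimum, $\sum_\omega\nu(\omega)\mathbb Eb(\omega,1)\le\beta$, where $\beta$ is the quantity in Lemma 4. Jensen's inequality and Lemma 3(ii) now give $\beta'\le e^{h^2}(2\beta^{1/2})^{1/2}$. Hence $\log(1/\beta)\le C_\eta+4h^2$.

The $g_k$ of Step (iii) are equivariant and sum to at most one. Lemma 4(ii) therefore bounds the risk by $\{(1+\eta)^2+o(1)\}p/m$.

*Case 2: $\beta'<\beta_0$.* Since $x_s\ge1$, we have $1-\lambda_t^2\ge\eta/2$ for $t>t_0$. The terms in $T$ can thus be absorbed into the left side of (A.11):
$$(1-2\eta-o(1))\sum_t(1-\lambda_t^2)D_t\le p\Big\{\frac{x^2}{1+x}+\eta^2+o(1)\Big\}.$$
Also, $\sum_t(1-\lambda_t^2)\ge s\{x/(1+x)-\eta-o(1)\}$. Take $\alpha_t$ proportional to $1-\lambda_t^2$. Then $\alpha_t\le5/s$ for large $p$, and
$$\sum_t\alpha_tD_t\le\Big\{\frac{1+2\eta^2}{(1-2\eta)^2}+o(1)\Big\}\frac{xp}m .$$
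The density $\bar q$ is independent of $Y_1$. By (A.8) and Lemma 1(iii), the risk of $\delta_0$ is at most $(1+C\eta+o(1))xp/m$. Lemma 4(i) transfers this bound to $\hat\theta^{(\eta)}$.

Every $\theta$ falls under one of the two cases, which proves (i).

*Proof of (ii).* Now $x_s\to\infty$, so $\lambda_t\to0$ uniformly over $t>t_0$. Also, $p=o(H_s)$ and $H_s\sim s\log(K/m)$. Then (A.9) and (A.10) give $T\le(2+o(1))s\log(K/m)$. With equal weights in (A.8), for large $p$,
$$\mathbb EL(\theta_1,\bar q)\le2(1+2\eta)\log(K/m)\le-p(1+2\eta)\log(1-\rho).$$
Take $a=(1-\rho)^{1+2\eta}$. By Lemma 1(iii), $d_{\bar q,a}(Y_1)$ has risk at most $p(1-a)\le(1+2\eta)p\rho$. Restore the factor $1+3\eta$ and let $\eta\to0$. ∎

### A.6. Proof of Theorem 4

Keep the sequence $K$ fixed. Let $r^*\le1$ be the supremum of $\limsup R^*/p$ over all sequences with $h^2=o(p)$. Fix one such sequence and $\eta\in(0,1/4)$. In this proof $Y=(1+2\eta)^{-1/2}U'$, and $\theta\in\Theta(m,h)$ denotes its mean.

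Choose a nonrandomized estimator $\delta$ with risk at most $(r^*+o(1))p$ on $\Theta(m,2h)$. By averaging, we may take it to be symmetric in studies $2,\dots,K$. We may also project it onto the ball of radius $2p^{1/2}$ about $Y_1$. Projection cannot increase the loss when the ball contains $\theta_1$, and the complementary event contributes $o(1)$. The risk is then at most $9p$ at every parameter.

*Random deletion.* Let $\xi_k$ be independent standard normal vectors. For $B\subseteq\{2,\dots,K\}$, let $\delta_B$ be $\delta$ evaluated with $Y_k$ replaced by $\xi_k$ for $k\in B$. Let $B$ and $B'$ be independent random sets, each including every index independently with probability $\eta$. Put $\bar\delta_B=\mathbb E_{B'}\delta_{B\cup B'}$. We write $\bar\delta_B(z)$ when $z$ takes the place of $Y_1$.

Expand $\delta_{B\cup B'}=\sum_Ac_A\chi_A(B')$ in the orthonormal basis
$$\chi_A(B')=\prod_{k\in A}\frac{1\{k\in B'\}-\eta}{\{\eta(1-\eta)\}^{1/2}} .$$
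Parseval's identity gives $\sum_{A\ne\emptyset}\|c_A\|^2\le4p$. Hence the functions
$$g_k=\frac1{4p}\,\mathbb E_{B,\xi}\sum_{A\ni k}\frac{\|c_A\|^2}{|A|}$$
satisfy the assumptions of Lemma 4. Conditioning on $S\subseteq B'$ shows that
$$\bar\delta_{B\cup S}-\bar\delta_B=\sum_{\emptyset\ne A\subseteq S}c_A\{(1-\eta)/\eta\}^{|A|/2}.$$
By the Cauchy–Schwarz inequality, at every parameter $\theta'$,
$$\mathbb E_{\theta'}\|\bar\delta_{B\cup S}-\bar\delta_B\|^2\le4p\eta^{-s}\sum_{k\in S}\mathbb E_{\theta'}g_k\le4ps\eta^{-s}\beta(\theta'), \tag{A.12}$$
where $\beta(\theta')$ is defined with the same set $S$.

For $l\in S$, let $\theta^l\in\Theta(m,2h)$ be $\theta$ with entries $1$ and $l$ exchanged. We will use Step (iv) with these $g_k$ and with the pilot defined in Case 2, whose definition does not involve $\theta$.

*Case 1: $\beta(\theta^l)\ge\eta^{s+2}$ for some $l\in S$.* By (A.1), $\beta(\theta)\ge\eta^{2s+4}e^{-2h^2}$. Lemma 4(ii) bounds the risk by $\{(1+\eta)^2+o(1)\}p/m$.

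*Case 2: $\beta(\theta^l)<\eta^{s+2}$ for all $l\in S$.* With probability at least $1-2s\eta$, the set $B\cup B'$ misses $S$. In that event the modified data still have a parameter in $\Theta(m,2h)$. So the risk of $\bar\delta_B$ at $\theta^l$ is at most $(r^*+18s\eta+o(1))p$.

The function $\bar\delta_{B\cup S}(\cdot)$ uses no data from the clique. Together with (A.12), this shows that for large $p$ and all $l\in S$,
$$\mathbb E_\theta\|\bar\delta_{B\cup S}(Y_l)-\theta_l\|^2\le rp,\qquad r=r^*+C'\eta, \tag{A.13}$$
where $C'$ depends only on $m$. Note that $B\cup S$ has the law of $B$ given $S\subseteq B$.

Given $B$, apply pooling to the studies of $B$ in random order, followed by the target. The experts are the $s$-element subsets of $B$, with equal weights, each at least $K^{-s}$. For an expert with members $l_1,\dots,l_s$ in order of arrival, put $l_{s+1}=1$. The expert is awake at $l_{t+1}$ for $1\le t\le s$. There it forecasts $N(\mu_t,(1+r\lambda_t)I_p)$, where now
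$$\lambda_t=\frac1{1+(t-1)r},\qquad\mu_t=\lambda_t\Big\{\bar\delta_B(Y_{l_1})+r\sum_{i=2}^tY_{l_i}\Big\}.$$
By the counting argument of Step (ii), the pooled forecast for a study in $B$ depends only on the preceding word.

Let $\bar q_B$ be the equal mixture of two densities: the $\nu$-average of these forecasts, with $I=B$, and the average over orders of the forecast for the target. If $|B|<s$, let $\bar q_B=N(0,I_p)$. Put $\bar q=\mathbb E_B\bar q_B$. This density belongs to $\mathcal Q$ and is independent of $Y_1$.

Condition on $S\subseteq B$, and consider expert $S$. Given $B$ and the order, the terms of $\mu_t$ are independent. By (A.13),
$$\mathbb E\|\mu_t-\theta_{l_{t+1}}\|^2\le\{(r\lambda_tp)^{1/2}+2h\}^2=r\lambda_tp+o(p).$$
In general, $L(\mu',N(\mu,vI_p))=p\log v+(p+\|\mu-\mu'\|^2)/v-p$. The expert's total expected loss is therefore at most
$$p\sum_{t=1}^s\log(1+r\lambda_t)+o(p)=p\log(1+sr)+o(p).$$
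The function $\bar\delta_B(\cdot)$ is independent of all the studies being forecast, so Lemma 2 applies. Hence, for some nonrandom $t$, the pooled forecast at $l_{t+1}$ has expected loss at most $(c'+o(1))p$, where
$$c'=s^{-1}\log(1+sr)+2c .$$

Lemma 1(ii) replaces $\theta_{l_{t+1}}$ by $\theta_1$ at a cost of $o(p)$. Lemmas 1(i) and 3(i) replace the forecast by $\bar q_B$ at a cost of $O(1)$. Lemma 1(i) then replaces $\bar q_B$ by $\bar q$, removing the conditioning, at a cost of $2s\log(1/\eta)$. Thus $\mathbb EL(\theta_1,\bar q)\le(c'+o(1))p$.

Take $a=e^{-c'}$ and the pilot $\delta_0=(1+2\eta)^{1/2}d_{\bar q,a}(Y_1)$. By Lemmas 1(iii) and 4(i), the final risk is at most $\{(1+2\eta)(1-e^{-c'})+o(1)\}p$.

Combine the two cases, let $\eta\to0$, and take the supremum over the sequences $h$. This gives
$$r^*\le\max\big\{1/m,\ 1-e^{-2c}(1+sr^*)^{-1/s}\big\}.$$
So either $r^*\le1/m$, or $r^*<1$ and $\psi_m(r^*)\le2c$. ∎

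### A.7. Proofs of Theorem 1 and Corollary 1

Theorem 2 is the lower bound. For the upper bound, every subsequence has a further subsequence of one of the following two kinds.

First, $m$ is constant and $(\log K)/p\to c\in[0,\infty]$. If $c<\infty$, apply Theorem 4. If $c=\infty$, then $\rho\to1$ and the estimator $X_1$ suffices.

Second, $m\to\infty$ and $2m\log(K/m)/p\to y\in[0,\infty]$. If $y=\infty$, apply Theorem 3(ii). Otherwise $m\psi_m(x/m)\to\psi(x)$ for each $x\ge0$, and so $m\rho\to\psi^{-1}(y)$. Apply Theorem 3(i) and let $\eta\to0$. This proves Theorem 1 and Corollary 1(ii).

For Corollary 1(i), the oracle risk is attained exactly when $\limsup m\rho\le1$. On $[1/m,3/(2m)]$, the derivative of $\psi_m$ lies between $1/10$ and $4$. The condition is therefore equivalent to $m\psi_m(\rho)\le m\psi_m(1/m)+o(1)$, as claimed. Part (iii) follows from $\psi_2(r)=-\log(1-r^2)$. ∎

### A.8. Proof of Proposition 1

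Choose $v$ with $p/m\ll\|v\|^2\ll p^{1/2}$. Give the clique mean $0$, and give $m-1$ other studies mean $v$. Place the rest so far away that, with probability tending to one, none is accepted. Let $A$ be the accepted set. Let $n_0$ and $n_1$ count its members from the two groups, excluding the target.

Given $X_1$, these counts are binomial with $m-1$ trials and success probabilities $P_0$ and $P_1$. For $D\sim N(0,2I_p)$, we have $\|D+v\|^2-\|D\|^2=o_P(p^{1/2})$, while the density of $\|D\|^2$ is uniformly $O(p^{-1/2})$. Hence $\mathbb E|P_0-P_1|\to0$, whatever the bandwidth, and $n_0-n_1=o_P(m)$.

Fix $u>0$. The following statements hold with probability tending to one.

If $|A|\le um$, apply (A.3) to the noise of the two groups in the orthogonal complement of $v$. It shows that the squared error is at least $p/(2um)$.

If $|A|>um$, then $n_1/|A|\ge1/3$. By the Cauchy–Schwarz inequality, the accepted noise vectors have average $O_P(1)$ in the direction of $v$. The squared error is then at least $\|v\|^2/10$, which eventually exceeds $p/(2um)$.

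Since $u$ is arbitrary, the proposition follows. ∎

## References

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018), "Information-Theoretic Bounds and Phase Transitions in Clustering, Sparse PCA, and Submatrix Localization," *IEEE Transactions on Information Theory*, 64, 4872–4894.

Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024), "Estimation of Multiple Mean Vectors in High Dimension," arXiv no. 2403.15038.

Borell, C. (1982), "Positivity Improving Operators and Hypercontractivity," *Mathematische Zeitschrift*, 180, 225–234.

Chakraborty, A., and Maity, S. (2026), "The Statistical Cost of Adaptation in Multi-Source Transfer Learning," arXiv no. 2605.09471.

Charikar, M., Steinhardt, J., and Valiant, G. (2017), "Learning From Untrusted Data," in *Proceedings of the 49th ACM Symposium on Theory of Computing*.

Cordero-Erausquin, D. (2002), "Some Applications of Mass Transport to Gaussian-Type Inequalities," *Archive for Rational Mechanics and Analysis*, 161, 257–269.

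Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. 1), Amsterdam: North-Holland, pp. 317–366.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Pittas, T. (2025), "Efficient Multivariate Robust Mean Estimation Under Mean-Shift Contamination," arXiv no. 2502.14772.

Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997), "Using and Combining Predictors That Specialize," in *Proceedings of the 29th ACM Symposium on Theory of Computing*.

Kotekal, S., and Gao, C. (2024), "Optimal Estimation of the Null Distribution in Large-Scale Inference," arXiv no. 2401.06350.

Marienwald, H., Fermanian, J.-B., and Blanchard, G. (2021), "High-Dimensional Multi-Task Averaging and Application to Kernel Mean Embedding," in *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*.

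Niles-Weed, J., and Zadik, I. (2020), "The All-or-Nothing Phenomenon in Sparse Tensor PCA," in *Advances in Neural Information Processing Systems* (Vol. 33).

Rasines, D. G., and Young, G. A. (2023), "Splitting Strategies for Post-Selection Inference," *Biometrika*, 110, 597–614.

Rosenblatt, M. (1952), "Remarks on a Multivariate Transformation," *The Annals of Mathematical Statistics*, 23, 470–472.

Shen, J., Liu, R. Y., and Xie, M. (2020), "*i*Fusion: Individualized Fusion Learning," *Journal of the American Statistical Association*, 115, 1251–1267.

Soloff, J. A., Barber, R. F., and Willett, R. (2024), "Bagging Provides Assumption-Free Stability," *Journal of Machine Learning Research*, 25.

Stein, C. M. (1981), "Estimation of the Mean of a Multivariate Normal Distribution," *The Annals of Statistics*, 9, 1135–1151.

Tian, Y., Li, M., and Avella Medina, M. (2026), "Contaminated Multi-Task Learning With Heterogeneity: Fundamental Limits and Optimal Algorithms," arXiv no. 2607.02681.

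Yang, Y., and Barron, A. (1999), "Information-Theoretic Determination of Minimax Rates of Convergence," *The Annals of Statistics*, 27, 1564–1599.
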